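# How Many Motions Can Global Dimension Minimization Segment?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global dimension minimization segments two views of a scene by minimizing the $p$-norm of the $\epsilon$-empirical dimensions of the clusters. Its original justification replaces empirical dimension by rank, and suggests that raising $p$ accommodates any number $K$ of motions. We analyze the objective that is actually minimized, on random scenes with $K\to\infty$, and find a sharp transition from almost perfect to vanishing accuracy. Without noise it occurs, to exponential order, at $K=\min\{(9/8)^p,(3.56\ldots)^{1/\epsilon}\}$. Beyond the second value, cutting one image into strips is cheaper than the correct segmentation. With noise, we locate the transition for all choices of $\epsilon$ and $p$. The critical noise level for the best choices is $K^{-3/2}$, although segmentation remains possible up to $K^{-1}$. The results hold for both hard and soft partitions.

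## 1 Introduction

In two-view motion segmentation, features are matched between two images and must be grouped by the rigid bodies that carry them. Write a correspondence as $z=(x,y,x',y')$, and put $\mathbf x=(x,y,1)$ and $\mathbf x'=(x',y',1)$. For a perspective camera, the Kronecker embedding $v(z)=\mathbf x\otimes\mathbf x'$ maps each body into a hyperplane of $\mathbb R^9$, whose normal is the body's fundamental matrix [2, 4]. The task thus becomes one of subspace clustering.

Several recovery guarantees are available for subspace clustering. Lerman and Zhang [6] showed, for a fixed number of subspaces with spherically symmetric distributions, that minimizing $\ell_p$ distances recovers them when $p\le1$, and that it generically fails in the presence of outliers when $p>1$. Soltanolkotabi et al. [12] treated noisy subspaces of small affinity, a condition that excludes hyperplanes. Tsakiris and Vidal [13] recover a hyperplane when it is sufficiently dominant and separated from the others. Recently, Liu et al. [7] bounded the error of global minimizers of the $K$-subspaces objective, for Gaussian data on subspaces whose dimension grows with the sample size. These models do not cover the Kronecker embedding, where the dimension is fixed and all of the data lie on one curved 4-dimensional surface.

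Poling and Lerman [10] designed global dimension minimization (GDM) for this embedding. Like the compression method of [8], it scores a partition by the singular values of its clusters. Their Theorem 2 implies that the correct partition of $K$ hyperplanes is optimal when $K<(9/8)^p$. That theorem concerns noiseless data and hard partitions, and it measures each cluster by its rank. The method itself uses a continuous dimension estimator and soft partitions.

The distinction matters when there are many clusters. Any cloud of points can be cut into thin pieces, and a continuous estimator assigns a low dimension to a thin piece. We therefore ask how many motions GDM can segment before such artificial clusters become cheaper than the real ones.

We answer this question with an explicit threshold in $K$, $\epsilon$, $p$ and the noise level. Two elementary partitions compete with the correct one. The first puts all points in a single cluster, and the second cuts one image into strips while ignoring the other image. We prove that these are the only obstructions, even among soft partitions. As a consequence, no tuning of GDM reaches the noise tolerance that is attainable on the same data.

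We set up the model in §2 and present the results in §3. Their scope is discussed in §4, and the proofs are collected in the appendix.

## 2 Formulating Segmentation with Many Motions

A *motion* is a pair $(F,\mu)$. Here $F\in\mathbb R^9$ is a unit vector, and $\mu$ is a probability measure on a fixed bounded cube of $\mathbb R^4$ such that $\langle F,v(z)\rangle=0$ for $\mu$-almost every $z$. We fix a probability law on motions and assume the following, for some constants $C_0,\alpha>0$.

- **(A1)** Almost surely, $\mu\{|\langle u,v\rangle|\le t\}\le C_0t^\alpha$ for all unit vectors $u\perp F$ and all $t>0$.
- **(A2)** The mean measure $\bar\mu=\mathbb E\mu$ has a density bounded by $C_0$. Its $x$-marginal is supported on an interval, where it has density at least $1/C_0$.

The first assumption says that each body is non-degenerate, and the second that the motions are varied. Neither requires isotropy.

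For an example, divide $[-1,1]^2$ into a fixed grid and choose a cell uniformly. Let the body consist of the points $Z\mathbf x$, with $(x,y)$ uniform in the cell and $Z$ uniform in $[4,5]$. Move it by a random rotation $\Omega$ with $\|\Omega-I\|\le1/4$, followed by an independent translation $\mathbf t$ uniform in $[1/2,1]^3$. The randomness of $t_1,t_2$ gives (A2). If $U$ is the $3\times3$ matrix of $u$, then $\langle u,v\rangle$ times the new depth equals $\langle U\mathbf x,Z\Omega\mathbf x+\mathbf t\rangle$. This cubic polynomial vanishes identically only when $U$ is a multiple of $[\mathbf t]_\times\Omega$, the matrix of $F$. By compactness, its $L^2$ norm is bounded below for unit $u\perp F$. A polynomial $f$ of degree at most 3 on a convex body satisfies $\mathbb P(|f|\le t\|f\|_2)\le Ct^{1/3}$ [1], which gives (A1).

**The data.** Draw $K$ independent motions $(F_k,\mu_k)$, and $n$ independent correspondences from each. Add to each correspondence an independent error, uniform in $[-\eta,\eta]^4$, where
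$$\eta=K^{-\gamma},\qquad \gamma\in(0,\infty]\ \text{fixed}.$$
The value $\gamma=\infty$ means no noise. Let $v_1,\dots,v_{nK}$ be the embedded points, and let $X_k$ index those from motion $k$. We let $K\to\infty$ and $n\to\infty$ at any relative rate. The parameters $\epsilon\in(0,1]$ and $p\in(0,\infty)$ may depend on $K$ arbitrarily.

**The objective.** A *cluster* is a vector $w\in[0,1]^{nK}$. Define
$$P_w=\frac1n\sum_jw_j^2v_jv_j^T,\qquad m_k(w)=\frac1n\sum_{j\in X_k}w_j,\qquad m(w)=\sum_km_k(w).$$
We call $m(w)$ the *mass* of $w$, so a whole motion has mass 1. Let $\sigma_1\ge\dots\ge\sigma_9$ be the square roots of the eigenvalues of $P_w$. The empirical dimension of [10] is
$$\hat d_\epsilon(w)=\frac{\|\sigma\|_\epsilon}{\|\sigma\|_\delta},\qquad \delta=\frac{\epsilon}{1-\epsilon}.$$
It is scale invariant and at most the rank [10, Theorem 1]. We set $\hat d_\epsilon(0)=0$, thereby allowing fewer than $K$ clusters, as in [10, Theorem 2].

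A *soft partition* $M$ consists of clusters $M_1,\dots,M_K$ summing to the all-ones vector. It is *hard* if all its entries are 0 or 1. Its global dimension and accuracy are
$$GD(M)=\Big(\sum_i\hat d_\epsilon(M_i)^p\Big)^{1/p},\qquad \operatorname{Acc}(M)=\max_{\pi\in S_K}\frac1K\sum_km_k(M_{\pi(k)}).$$
Minimizers exist by lower semicontinuity. The *natural partition* is $(X_1,\dots,X_K)$. We say that GDM *succeeds* if the smallest accuracy of a global minimizer tends to 1 in probability. It *fails* if the largest such accuracy tends to 0 in probability.

## 3 The Capacity of Global Dimension

Consider a vertical strip of width $1/K$ in the first image. On it, $x$ is nearly a constant $x_0$, so the three forms $x-x_0$, $(x-x_0)x'$ and $(x-x_0)y'$ nearly vanish. The strip therefore has three singular values of order $1/K$. A true motion has only one small singular value, of order $\eta$. We need to know how empirical dimension compares these two shapes, and whether any artificial cluster does better than a strip.

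### 3.1 On the Dimension of Thin Clusters

For a non-zero cluster, define its *profile* $b$ and its *deficit* $\Delta$ by
$$b_i=\log(\sigma_1/\sigma_i),\qquad \Delta=\log(9/\hat d_\epsilon).$$
For $a\in[0,\infty]^9$ with at least one finite entry, let
$$G(a)=\log9+\sum_iq_i\log q_i,\qquad q_i=\frac{e^{-a_i}}{\sum_le^{-a_l}}.$$
When $j$ entries of $a$ equal $t$ and the rest are zero, this becomes
$$G_j(t)=\log\frac9{9-j+je^{-t}}-\frac{jte^{-t}}{9-j+je^{-t}}.$$
Thus $G_1$ describes a motion and $G_3$ describes a strip. Let $\kappa_*$ solve
$$G_3(\kappa_*)=G_1(\infty)=\log(9/8).$$
Numerically, $\kappa_*\approx1.271$ and $e^{\kappa_*}\approx3.56$.

We measure the thinness of a profile by
$$W(b)=\min_{r\ge0}\Big[2r+\max\Big\{\max_i(b_i-r)_+,\ \frac13\sum_i(b_i-r)_+\Big\}\Big].$$
This function is homogeneous, non-decreasing in each entry, and at least $\max_ib_i$. It equals $t$ on the strip profile $(0,\dots,0,t,t,t)$. We will see that an artificial cluster holding a fraction $e^{-T}$ of the data has $W(b)$ at most about $T$. The variable $r$ accounts for soft clusters that give small weights to many points. The second property below shows that, for a given thinness, strips have the lowest dimension.

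**Theorem 1.** *For $\epsilon\in(0,1)$, the following hold.*

1. $G(\epsilon b)\le\Delta\le G(\delta b)$.
2. *If $W(a)\le\kappa_*$, then $G(a)\le G_3(W(a))$.*
3. *For $2\le i\le9$, $\ \hat d_\epsilon(\sigma_1,\dots,\sigma_i)\ge\hat d_\epsilon(\sigma_1,\dots,\sigma_{i-1})+(\sigma_i/\sigma_1)^\epsilon$.*

Property 3 and the first inequality of Property 1 extend to $\epsilon=1$ by continuity. Property 1 connects empirical dimension with the entropy of singular values, which was proposed as a measure of rank in [11].

### 3.2 On the Number of Motions and the Noise

Put $\kappa=\epsilon\log K$. For small $\epsilon$, the natural partition has $GD^p\approx9^pKe^{-pG_1(\gamma\kappa)}$. A partition into strips has $GD^p\approx9^pKe^{-pG_3(\kappa)}$, and a single cluster has $GD^p\approx9^p$. The natural partition beats both competitors when the ratio
$$R=\frac{G_1(\gamma\kappa)}{\max\{G_3(\kappa),\ p^{-1}\log K\}}$$
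exceeds 1. Our main theorem says that this comparison decides the outcome.

**Theorem 2.** *Assume (A1) and (A2), and minimize $GD$ over either hard or soft partitions.*

1. *If $\liminf R>1$, then GDM succeeds.*
2. *If $\limsup R<1$, then GDM fails.*

The threshold does not depend on the law of the motions. Table 1 shows how noise lowers it.

| $\gamma$ | 2 | 3 | 4 | $\infty$ |
|---|---|---|---|---|
| critical $\epsilon\log K$ | 0.73 | 1.14 | 1.23 | 1.27 |

*Table 1. Approximate positive solutions of $G_1(\gamma\kappa)=G_3(\kappa)$.*

**Corollary.** *Under the same assumptions:*

1. *Suppose there is no noise, and let $K_*=\min\{(9/8)^p,\ e^{\kappa_*/\epsilon}\}$. GDM succeeds if $\limsup\frac{\log K}{\log K_*}<1$ and fails if $\liminf\frac{\log K}{\log K_*}>1$.*
2. *If $\gamma<3/2$, GDM fails for every choice of $\epsilon$ and $p$. The choice $\epsilon=(\log K)^{-2}$, $p=(\log K)^4$ succeeds for every $\gamma>3/2$.*
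3. *If $\gamma>1$, a hard partition minimizing the largest ratio $\sigma_9/\sigma_1$ among its non-empty clusters has accuracy tending to 1 in probability.*

The first statement shows that the rule $K<(9/8)^p$ of [10] is sharp to exponential order until $K$ reaches $e^{\kappa_*/\epsilon}$. Past that point, raising $p$ does not help. The other two statements show that for $1<\gamma<3/2$ the data determine the segmentation, but no version of global dimension finds it.

### 3.3 On Exact Recovery

Theorem 2 allows a vanishing fraction of errors. Without noise, and with $p$ of the order that the threshold requires, there are no errors at all. In particular, the soft relaxation is exact all the way up to the threshold.

**Theorem 3.** *Assume (A1) and (A2). Suppose that $\eta=0$, $\liminf R>1$ and $p=O(\log K)$. With probability tending to 1, the natural partition is, up to relabeling, the unique minimizer of $GD$ over all soft partitions.*

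## 4 Conclusions

The parameter $\epsilon$ was introduced to control the strictness of a dimension estimator. We have shown that it also limits the number of motions that can be segmented, and we have determined this limit in the presence of noise. Both the constant $3.56\ldots$ and the exponent $3/2$ come from the Kronecker embedding, in which localizing one image coordinate shrinks three singular values at once.

Our results concern global minimizers, and do not address whether projected gradient descent reaches them. The model has equally sampled bodies of fixed apparent size, with no outliers or planar bodies. The results are also asymptotic. At the values $p=15$ and $\epsilon=0.35$ used in [10], the two terms in $K_*$ are about 6 and 38, but we do not control lower-order factors at these values.

## 5 Appendix

### 5.1 Proof of Theorem 1

We begin with some facts about $G$. With $\bar a=\sum_iq_ia_i$, differentiation gives $\partial G/\partial a_i=q_i(a_i-\bar a)$. In particular, $\frac d{ds}G(sa)$ equals $s$ times a variance of the entries of $a$. These formulas give:

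**(G1)** On $[0,A]^9$, the function $G$ is $A$-Lipschitz in the maximum norm and is at most $A^2/8$. For any $a$, replacing every $a_i$ by $\min(a_i,t)$ does not increase $G$.

Next, $G_j'(t)=t\rho_j(1-\rho_j)$, where $\rho_j(t)=je^{-t}/(9-j+je^{-t})$. Using $8+e^{-t}\ge6+3e^{-t}$ for the last assertion, we obtain:

**(G2)** $G_1$ and $G_3$ are increasing. The ratios $G_1(t)/t^2$ and $G_3(t)/t^2$ are decreasing, with limits $4/81$ and $1/9$ at zero. Also $G_1\le\frac49G_3$.

Finally, $G_3''=\rho_3(1-\rho_3)\big(1-t(1-2\rho_3)\big)$, and $t(1-2\rho_3)$ is increasing. At $t=1.28$ we have $G_3=0.1190\ldots>\log(9/8)$ and $t(1-2\rho_3)=0.9675\ldots$. Hence:

**(G3)** $\kappa_*<1.28$, the function $G_3$ is convex on $[0,\kappa_*]$, and $\kappa_*(1-2\rho_3(\kappa_*))<0.97<\sqrt{8\log(9/8)}$.

*Proof of Property 1.* Let $H_s(q)=(1-s)^{-1}\log\sum q_i^s$ be the Rényi entropy. Substitution shows that $\log\hat d_\epsilon=H_{1/(1-\epsilon)}(q)$ for $q_i\propto\sigma_i^\epsilon$, and that $\log\hat d_\epsilon=H_{1-\epsilon}(q')$ for $q_i'\propto\sigma_i^\delta$. The claim follows because $H_s$ is non-increasing in $s$ and equals the Shannon entropy at $s=1$.

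*Proof of Property 2.* Let $t=W(a)>0$, let $r$ attain the minimum defining $W(a)$, and put $h=t\rho_3(t)$. Then
$$a_i\le t-r,\qquad\sum_i(a_i-r)_+\le3(t-2r),\qquad h=\frac t{2e^t+1}\le\min\Big\{\frac t3,\frac15\Big\}.$$

If $r\ge2h$, then (G1), (G3) and (G2) give, in turn,
$$G(a)\le\frac{t^2(1-2\rho_3(t))^2}8\le\frac{t^2}{\kappa_*^2}\log\frac98\le G_3(t).$$

Suppose now that $r<2h$, and let $\psi(s)=1-(1+s)e^{-s}$. From $1+\bar a-h\le e^{\bar a-h}$ we get
$$9e^{-G(a)}\ge9-\sum_i\psi(a_i-h).\tag{1}$$
Equality holds when $\bar a=h$, which is the case for $(0,\dots,0,t,t,t)$. Put $A=\psi(-h)$ and $B=\psi(t-h)$. It suffices to bound the sum in (1) by $6A+3B$.

Since $\psi'(s)=se^{-s}$, we have $0\le\psi\le A$ on $[-h,h]$, and
$$B\ge\psi(2h)\ge2h^2e^{-2h}\ge h^2e^h/2\ge A.$$
Let $s_0=r-h\in[-h,h]$. We claim that the slope $(\psi(s)-\psi(s_0))/(s-s_0)$ is non-decreasing on $(s_0,1.3]$. For $s\le1$ this follows from convexity of $\psi$. On $[1,1.3]$ it is enough that $\psi'(s)(s-1/5)\ge\psi(s)$, that is, $s^2+0.8s+1-e^s\ge0$. The last function is concave there and positive at both endpoints.

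Thus $\psi$ lies below its chord on $[s_0,t-h]$, and
$$\psi(a_i-h)\le A+(B-A)\frac{(a_i-r)_+}{t-r}.$$
Summing over $i$ gives the bound $9A+3(B-A)=6A+3B$.

*Proof of Property 3.* Since $1/\epsilon-1/\delta=1$, one-variable optimization gives
$$\hat d_\epsilon(\sigma)=\max_{\lambda>0}\sum_l\Big(\frac{(\lambda\sigma_l)^\epsilon}\epsilon-\frac{(\lambda\sigma_l)^\delta}\delta\Big).$$
The optimal $\lambda$ for $\sigma_1,\dots,\sigma_{i-1}$ satisfies $\sum_{l<i}(\lambda\sigma_l)^\epsilon=\sum_{l<i}(\lambda\sigma_l)^\delta$, so $\lambda\sigma_i\le1\le\lambda\sigma_1$. For this $\lambda$, the additional term is at least $(\lambda\sigma_i)^\epsilon\ge(\sigma_i/\sigma_1)^\epsilon$. $\square$

### 5.2 Proof of Theorem 2

Write $L=\log K$, and let $\Pi_k$ be the orthogonal projection onto $F_k^\perp$. We use fixed parameters $\theta\in(0,1)$ and $\tau\in(0,1/10)$. The constants $C,c>0$ may depend on the law of the motions, on $\gamma$, and on a bound for $\kappa$ when one is assumed. They do not depend on $K$, $\theta$ or $\tau$. Inequalities are asserted for large $K$, and "w.h.p." means with probability tending to 1.

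We state three lemmas, deduce the theorem, and then prove the lemmas. The first applies to both clean and noisy correspondences, by (A2). Its second part is, up to a logarithm, Oberlin's affine curvature condition [9] for our embedding. Gressman [3] gives the general theory of such estimates, and we include a direct proof of the case we need.

**Lemma 1.** *Let $z$ have a bounded density on a bounded cube, and let $v=v(z)$.*

1. *For a unit vector $u$ and $s\in(0,1]$, $\ \mathbb P(|\langle u,v\rangle|\le s)\le Cs\log(e/s)$.*
2. *Let $u_1,\dots,u_9$ be orthonormal, $s_i\in(0,1]$ and $s=(s_1\cdots s_9)^{1/3}$. For each fixed $C'$,*
$$\mathbb P\big(|\langle u_i,v\rangle|\le C's_i\text{ for all }i\big)\le Cs\log(e/s).$$

**Lemma 2.** *W.h.p., for every $k$ and every cluster with $m_k(w)\ge\theta$,*
$$P_w\succeq K^{-2\tau}(\Pi_k+\eta^2I).$$
*Apart from $o(K)$ exceptional values of $k$, the factor $K^{-2\tau}$ can be replaced by a constant $c_\theta>0$.*

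Since $\|P_w\|\le Cm(w)$, a cluster with some $m_k\ge\theta$ and with $m\le CL$ therefore satisfies
$$K^{-\tau}\le\sigma_8\le\sigma_1\le K^\tau,\qquad b_8\le2\tau L,\qquad b_9\le(\gamma+2\tau)L.\tag{2}$$

Call a cluster *diffuse* if $m\ge\theta$ and $W(b)\le\log(K/m)+6\tau L$.

**Lemma 3.** *There is $J=J(\tau)$ such that, w.h.p., every non-diffuse cluster with $m\ge\theta$ has $m\le CL$, and all but $\theta/2$ of its mass comes from at most $J$ motions.*

We work on the events of these lemmas, and write
$$g_1=G_1(\gamma\kappa),\qquad g_3=G_3(\kappa),\qquad g=\max\{g_3,L/p\}.$$
When $\kappa$ is bounded, $\epsilon\to0$ and $\delta/\epsilon\to1$, and (G2) gives $\kappa^2\le C\min\{g_1,g_3\}$.

**Proof of Part 1.** Fix $\zeta>0$ with $g_1\ge(1+2\zeta)g$, and take $\tau$ small in terms of $\zeta$. Note that $\kappa<\kappa_*$.

*Step 1: diffuse clusters carry little mass.* Each natural cluster satisfies
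$$\Delta\ge g_1-C\tau g.\tag{3}$$
For $\gamma=\infty$ this holds because its rank is at most 8. For finite $\gamma$, we have $\sigma_1\ge1$ and $\sigma_9\le C\eta$. Together with (2), this puts $\epsilon b$ within $2\tau\kappa$ of $(0,\dots,0,\gamma\kappa)$. Theorem 1 and (G1) then give (3).

Now take a diffuse cluster and put $s=(\log m)_+/L\in[0,1]$. Then $\delta W(b)\le(1-s+7\tau)\kappa$. By (G2),
$$G_3((1+7\tau)\kappa)\le(1+7\tau)^2g_3\le g_1\le\log(9/8),$$
so $(1+7\tau)\kappa\le\kappa_*$. Theorem 1 and the convexity in (G3) give $\Delta\le(1-s+C\tau)g$. Since $pg\ge L$,
$$e^{-p\Delta}\ge m\,e^{-(1+C\tau)pg}.\tag{4}$$
A minimizer costs no more than the natural partition. By (3) and (4), its diffuse clusters therefore have total mass at most $Ke^{-(2\zeta-C\tau)pg}\le K^{1-\zeta}$.

*Step 2: the other clusters are almost pure.* Call $k$ *crowded* if $|\Pi_lF_k|\le K^{-1-\tau}$ for some $l\ne k$. For a given $l$, this event forces $|\langle F_k,v\rangle|\le CK^{-1-\tau}$ for $\mu_l$-almost every point. By independence and Lemma 1, it has probability at most $CLK^{-1-\tau}$. Hence, w.h.p., only $o(K)$ motions are crowded.

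Suppose a non-diffuse cluster with $m\ge\theta$ takes mass at least $\theta/(2J)$ from each of two uncrowded motions $k,l$. The least eigenvalue of $\Pi_k+\Pi_l$ is $1-|\langle F_k,F_l\rangle|\ge|\Pi_lF_k|^2/2$. Lemma 2, applied with $\theta/(2J)$, and the bound $m\le CL$ then give
$$b_8\le2\tau L,\qquad b_9\le(1+3\tau)L.$$
Taking $r=2\tau L$ yields $W(b)\le(1+5\tau)L$. This makes the cluster diffuse, a contradiction.

By Lemma 3, we can thus assign a motion $k(i)$ to each non-diffuse cluster $M_i$, so that at most $\theta$ of its mass lies outside $k(i)$ and the crowded motions. For clusters with $m<\theta$ this is automatic.

*Step 3: matching.* By Steps 1 and 2, $\sum_im_{k(i)}(M_i)\ge(1-2\theta)K$. Each motion has mass 1, so at least $(1-2\theta)K$ distinct motions are assigned. Keeping one cluster for each of them discards at most $2\theta K$ terms, each at most 1. Hence $\operatorname{Acc}(M)\ge1-4\theta$, and $\theta$ was arbitrary.

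**Proof of Part 2.** Call a cluster *matched* if $m\le1/\theta$ and $m_k\ge\theta$ for some non-exceptional $k$. At most $\theta K$ clusters of a partition have $m>1/\theta$. A partition with $o(K)$ matched clusters therefore has accuracy at most $2\theta+o(1)$. We bound the number of matched clusters in a minimizer by exhibiting a cheap hard partition. By passing to subsequences, it suffices to treat three cases.

*Case 1: $\kappa\to\infty$.* Divide the cube containing the correspondences into at most $\sqrt K$ cubes of side $O(K^{-1/8})$. Each non-empty cluster obtained in this way has $\sigma_2/\sigma_1\le CK^{-1/8}$. By Property 1, its dimension is $1+o(1)$. A matched cluster has dimension at least $1+c'_\theta$, for some $c'_\theta>0$, by Lemma 2 and Property 3. A minimizer thus has at most $\sqrt K$ matched clusters.

In the remaining cases $\kappa$ is bounded, and $g_1\le(1-\zeta)g$ for a fixed $\zeta>0$. Every matched cluster satisfies
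$$\Delta\le(1+C\tau)g_1.\tag{5}$$
For finite $\gamma$, (2) puts $\delta b$ within $C\tau\kappa$ of some $(0,\dots,0,t)$ with $t\le\gamma\kappa$, and we apply Property 1 and (G1). For $\gamma=\infty$, Property 3 gives $\hat d_\epsilon\ge8e^{-2\tau\kappa}$, which also implies (5).

*Case 2: $g=L/p$.* A single cluster gives $GD^p\le9^p$. By (5), with $\tau$ small, a minimizer has at most $K^{1-\zeta/2}$ matched clusters.

*Case 3: $g=g_3$.* Let $\beta=\min\{1,\gamma\}$ and $\tau<\beta$. Cut the interval in (A2) into $K'=\lceil K^{\beta-\tau}\rceil$ pieces of equal length $h$, and group the points by their clean $x$-coordinate. Let $P$ be the matrix $P_w$ of one strip.

By (A2), a point falls in the strip with probability comparable to $h$, and conditionally on this its coordinates $(y,x',y')$ have a bounded density. Lemma 1, with a dummy first coordinate, shows that $\mathbb EP\succeq cKh\,I$ on the 6-dimensional space of forms not involving $x$. Also $\|\mathbb EP\|\le CKh$.

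Each entry of $P$ is a sum of $K$ independent bounded terms with total variance $O(Kh)$, and $Kh\ge cK^\tau$. By Bernstein's inequality, w.h.p. $\|P-\mathbb EP\|=o(Kh)$ for all strips. Thus $\sigma_1^2$, $\sigma_6^2$ and the mass $P_{99}$ are all comparable to $Kh$. If $x_0$ is the center of the strip, the unit forms in $(1,0,-x_0)\otimes\mathbb R^3$ are $O(h+\eta)=O(h)$ on its points. We conclude that
$$b_6\le C,\qquad b_7\ge(\beta-\tau)L-C.$$

Truncating $\epsilon b$ at $\beta\kappa$ and using (G1), we find that every strip has $\Delta\ge(1-C\tau)G_3(\beta\kappa)$. For small $\tau$ this exceeds the bound in (5): use $g_1\le(1-\zeta)g_3$ if $\gamma\ge1$, and $G_1\le\frac49G_3$ if $\gamma<1$. Each matched cluster therefore costs more than any strip, so a minimizer has at most $K'=o(K)$ of them. $\square$

It remains to prove the lemmas. We use the following elementary fact. If an affine function on a fixed square has a coefficient vector of length $\rho$, then its absolute value is at most $s$ on a set of area at most $Cs/\rho$.

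*Proof of Lemma 1.* Write $\langle u,v\rangle=\langle U\mathbf x,\mathbf x'\rangle$, and let $\ell$ be the longest row of $U$. Integrating first in $\mathbf x'$ bounds the first probability by
$$C\int\min\{1,\ s/|\langle\ell,\mathbf x\rangle|\}\,dx\,dy\le Cs\log(e/s).$$

For the second, let $S$ be the subset of the cube where the inequalities hold. Let $E_t$ be the set of $(x,y)$ over which the fiber of $S$ has area at least $t$. A bounded planar set of area $a>0$ contains the vertices of a triangle of area at least $a/5$. Indeed, its closure lies in a triangle with four times the area of a largest inscribed one.

If $|E_t|>0$, choose such a triangle $\mathbf x_1,\mathbf x_2,\mathbf x_3$ in $E_t$, and such a triangle $\mathbf x'_{i1},\mathbf x'_{i2},\mathbf x'_{i3}$ in the fiber over each $\mathbf x_i$. The nine embedded points satisfy
$$\big|\det(\mathbf x_i\otimes\mathbf x'_{ij})\big|=|\det(\mathbf x_1,\mathbf x_2,\mathbf x_3)|^3\prod_{i=1}^3|\det(\mathbf x'_{i1},\mathbf x'_{i2},\mathbf x'_{i3})|\ge c|E_t|^3t^3.$$
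Computed in the basis $(u_i)$, the same determinant is at most $Cs^3$. Hence $|E_t|\le C\min\{1,s/t\}$, and integration over $0<t\le C$ bounds $|S|$ as claimed. $\square$

*Proof of Lemma 2.* We use a small-ball argument, in the spirit of [5]. Condition on motion $k$ and put $\|u\|_k=|\Pi_ku|+\eta|u|$. If $\eta=0$, work within $F_k^\perp$. For $j\in X_k$ we have $|\langle u,v_j\rangle|\le C\|u\|_k$. We claim that, for $\|u\|_k=1$ and $0<t<1/4$,
$$\mathbb P(|\langle u,v_j\rangle|\le t)\le C(t+\eta)^c.\tag{6}$$

If $\eta|u|\le\sqrt t$, then $|\Pi_ku|\ge1/2$. The event implies $|\langle\Pi_ku,v\rangle|\le C\sqrt t$ at the clean point, and (A1) applies.

Otherwise, let $U$ be the matrix of $u/|u|$. The event implies $|\langle U\mathbf x,\mathbf x'\rangle|\le\eta\sqrt t$ at the noisy point. Let $\ell$ be the longest row of $U$, and choose a unit vector $e$ with $\ell\otimes e\perp F_k$. Applying (A1) to $\ell\otimes e$ gives
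$$\mathbb P(|U\mathbf x|\le t^{1/4})\le C(t^{1/4}+\eta)^\alpha.$$
When $|U\mathbf x|>t^{1/4}$, the quantity $\langle U\mathbf x,\mathbf x'\rangle$ is an affine function of the second-view noise, rescaled to $[-1,1]^2$, with coefficient vector of length at least $c\eta t^{1/4}$. The conditional probability of the event is then at most $Ct^{1/4}$. This proves (6).

Consider the event that, for some $u$ with $\|u\|_k=1$, at least $\theta n/2$ points of $X_k$ satisfy $|\langle u,v_j\rangle|\le t/2$. A union bound over a $ct$-net and over subsets of $X_k$ bounds its probability by
$$(C/t)^9\,2^n\big(C(t+\eta)^c\big)^{\theta n/2}.\tag{7}$$
Outside this event, the remaining points carry mass at least $\theta/2$, so Cauchy–Schwarz gives $u^TP_wu\ge\theta^2t^2/16$. For $t=K^{-\tau/2}$, (7) is $o(1/K)$, which proves the first assertion. For a sufficiently small constant $t$ it is $o(1)$, and Markov's inequality proves the second. $\square$

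*Proof of Lemma 3.* For $0\prec Q\preceq I$, define
$$f_Q(v)=\frac1{v^TQ^{-1}v},\qquad Y_k=\frac1n\sum_{j\in X_k}f_Q(v_j),\qquad\bar f_Q=\mathbb EY_k.$$
Since $|v|\ge1$, the $Y_k$ are i.i.d. variables in $[0,1]$. Let $Q$ have eigenvectors $u_i$ and eigenvalues $e^{-2b_i'}$, in decreasing order. We first show that, for $T\ge0$,
$$\bar f_Q\ge e^{-T}\quad\Longrightarrow\quad W(b')\le T+2\log(1+T)+C.\tag{8}$$

In the integral $\bar f_Q=\int_0^\infty2e^{-2r}\,\mathbb P(f_Q>e^{-2r})\,dr$, the range $r>T+1$ contributes at most $e^{-T}/2$. So some $r\ge0$ satisfies
$$\mathbb P(f_Q>e^{-2r})\ge\frac{e^{2r-T}}{4(1+T)}.$$
On this event, $|\langle u_i,v\rangle|\le Ce^{-(b_i'-r)_+}$ for all $i$. Let $S$ be the inner maximum in the definition of $W(b')$, at this value of $r$. The two parts of Lemma 1 bound the probability by $C(1+S)e^{-S}$. Therefore
$$2r+S\le T+\log(1+T)+\log(1+S)+C.$$
This first gives $S\le C(1+T)$, and then (8).

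Choose a deterministic family of at most $K^C$ matrices $0\prec Q\preceq I$, such that every $P\succeq0$ of norm $1/2$ satisfies $P\preceq Q\preceq P+K^{-6}I$ for some member $Q$. Call $k$ *large* for $Q$ if $Y_k>K^{-\tau/2}$. W.h.p., the following hold throughout the family.

- **(a)** $\sum_kY_k\le2K\bar f_Q+CL$.
- **(b)** If $\bar f_Q\le K^{-1-\tau}$, then at most $J$ indices are large, and the other $Y_k$ sum to at most $CLK^{-\tau/2}$.

Both bounds on sums follow from Chernoff's inequality: a sum of independent variables in $[0,B]$ exceeds twice its mean plus $Bs$ with probability at most $e^{-s}$. In (b), Markov's inequality and independence show that $J$ large indices occur with probability at most $K^{-J\tau/2}$. We choose $J$ large enough for a union bound.

Now take any cluster with $m\ge\theta$, and choose $Q$ for $P=P_w/(2\|P_w\|)$. Then
$$\frac1n\sum_j\frac{w_j^2}{f_Q(v_j)}=\operatorname{tr}(Q^{-1}P_w)\le18\|P_w\|\le Cm.$$
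By Cauchy–Schwarz, every set $\mathcal K$ of motions satisfies
$$\Big(\sum_{k\in\mathcal K}m_k\Big)^2\le Cm\sum_{k\in\mathcal K}Y_k.\tag{9}$$

Suppose $\bar f_Q\ge mK^{-1-2\tau}$. Then (8) gives $W(b')\le\log(K/m)+3\tau L\le2L$. Thus $Q\succeq K^{-4}I$, so $P\succeq Q/2$ and $b\le b'$ entrywise. The cluster is diffuse.

Suppose instead that $\bar f_Q<mK^{-1-2\tau}$. Then (a) and (9) give $m\le C(mK^{-2\tau}+L)$, so $m\le CL$. Hence (b) applies, and (9) shows that the mass outside the large indices is $o(1)$. $\square$

### 5.3 Proof of the Corollary

The first statement is Theorem 2 with $G_1(\infty)=G_3(\kappa_*)=\log(9/8)$.

For the second, (G2) gives
$$R\le\frac49\,\frac{G_3(\gamma\kappa)}{G_3(\kappa)}\le\frac49\max\{1,\gamma\}^2,$$
which is less than 1 when $\gamma<3/2$. For the stated parameters, $\kappa=1/L$ and $L/p=\kappa^3$, so $R\to4\gamma^2/9$.

For the third, comparison with the natural partition shows that every non-empty cluster of a minimizer has $b_9\ge\gamma L-C$. A diffuse cluster has $b_9\le(1+7\tau)L$. If $7\tau<\gamma-1$, there are no diffuse clusters, and Steps 2 and 3 of §5.2 apply unchanged. $\square$

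### 5.4 Proof of Theorem 3

Constants may now also depend on a bound for $p/L$. Write $\Phi(w)=(\hat d_\epsilon(w)/8)^p$, and let $\Phi_k\le1$ be its value on the $k$th natural cluster. The hypotheses give $p\ge8L$, $\kappa<\kappa_*$ and $\epsilon p\le C$. Take $\theta=1/2$, and take $\zeta$ as in Part 1 of §5.2. By (4), with $\tau$ small, a diffuse cluster satisfies
$$\Phi(w)\ge K^\zeta m(w).\tag{10}$$

Call a cluster *light* if $m<1/2$. By Lemma 3, a cluster that is neither light nor diffuse has $m\le CL$ and $m_k\ge1/(4J)$ for some $k$. We *attach* it to one such $k$. Let $\phi=m-m_k$ be its foreign mass and $\lambda=1-m_k$ its missing mass. We will prove that
$$\Phi(w)\ge\Phi_k+K^c\phi-K^{3\tau}\lambda,\tag{11}$$
where $c\in(0,\zeta]$ does not depend on the sufficiently small parameter $\tau$.

First we deduce the theorem. Given a soft partition $M$, select one attached cluster for each motion that has one. Let $h$ be the number of motions without one, which is also the number of unselected clusters. Let $S$ be the total mass of the diffuse clusters plus the total foreign mass of the attached clusters.

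The mass of those $h$ motions is counted in $S$ or lies in light clusters. There are at most $h$ light clusters, so $h\le S+h/2$, that is, $h\le2S$. The mass missing from the selected clusters is at most $S+h$, because each unselected cluster holds at most one unit of mass not counted in $S$. The values of $\lambda$ for unselected clusters sum to at most $h$. Summing (10) and (11) gives
$$\sum_i\Phi(M_i)\ge\sum_k\Phi_k-h+K^cS-K^{3\tau}(S+2h)\ge\sum_k\Phi_k+(K^c-7K^{3\tau})S.$$
Take $3\tau<c$. A minimizer must then have $S=0$. It follows that $h=0$ and no mass is missing, so $M$ is the natural partition.

We now prove (11). Let $\Psi=(\hat d_\epsilon(\sigma_1,\dots,\sigma_8)/8)^p$. The matrix $P_w$ differs from that of the natural cluster by at most $C(\lambda+\phi)$ in norm. By (2) and Weyl's inequality, the logarithms of their first eight singular values differ by at most $CK^{2\tau}(\lambda+\phi)$. Since $\log\hat d_\epsilon$ is 2-Lipschitz in these logarithms for the maximum norm,
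$$\Psi\ge\Phi_k-K^{3\tau}(\lambda+\phi).\tag{12}$$
Property 3 and (2) give $\Psi\ge K^{-2\tau\epsilon p}\ge K^{-C\tau}$. With $\omega=(\sigma_9/\sigma_1)^\epsilon$, Property 3 also gives
$$\Phi(w)\ge\Psi(1+\omega/8)^p\ge\Psi+K^{-C\tau}\big((1+\omega/8)^p-1\big).\tag{13}$$

It remains to bound $\omega$ below. Let $u$ be a unit eigenvector for the least eigenvalue of $P_w$, with $\langle u,F_k\rangle\ge0$. Lemma 2 gives $|u-F_k|\le2|\Pi_ku|\le2K^\tau\sigma_9$. Therefore
$$D:=(F_k^TP_wF_k)^{1/2}\le\sigma_9+\sigma_1|u-F_k|\le3K^{2\tau}\sigma_9.$$
By independence and Lemma 1, $\mathbb E|\langle F_k,v_j\rangle|^{-1/2}\le C$ for $j\notin X_k$. Markov's inequality shows that, w.h.p.,
$$\frac1n\sum_{j\notin X_k}|\langle F_k,v_j\rangle|^{-1/2}\le K^3\qquad\text{for all }k.$$
Hölder's inequality now gives
$$\phi\le\frac1n\sum_{j\notin X_k}w_j^{2/5}\le D^{2/5}K^{12/5}.$$
Hence $\sigma_9/\sigma_1\ge\phi^{5/2}K^{-7}$.

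If $\phi\ge1/K$, then $\omega\ge e^{-9.5\kappa}\ge e^{-13}$. Since $p\ge8L$ and $\phi\le CL$, we obtain $(1+\omega/8)^p-1\ge K^{c_0}\phi$ for an absolute constant $c_0\in(0,1/2)$. If $\phi<1/K$, then $\omega\ge\phi^{9.5\epsilon}\ge\phi^{1/2}\ge K^{1/2}\phi$, and the same bound follows. Substituting into (13) and using (12) proves (11), with $c=\min\{c_0/2,\zeta\}$. $\square$
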